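# Summaries for the probabilistic smallest enclosing ball: independence helps only in dimensions two to four

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic smallest enclosing ball problem is usually solved by reduction to a 1-median problem on realizations, which forgets that the input points are independent. We ask whether independence makes the objective easier to store. For every fixed dimension $d$ we determine, up to logarithmic factors, the number of bits needed to approximate the expected radius at all centers within $1\pm\varepsilon$. The exponent of $1/\varepsilon$ is $\max\{\frac{2d}{d+3},\frac{d-1}{2}\}$ for independent points and $\max\{\frac{4d}{d+7},\frac{2d}{5},\frac{d-1}{2}\}$ under arbitrary dependence. The two differ exactly for $d=2,3,4$. For $d\ge3$, independent probabilistic points also have strong coresets essentially as small as those of deterministic points.

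## 1 Introduction

Suppose that a transmitter has to reach a group of mobile devices, each of which is switched off or sits at one of several places with known probabilities. The quality of a site is its expected distance to the farthest active device. If the available sites are not known when the data is collected, one good center is not enough. We need a small summary from which the cost of any site can be read off later.

Feldman, Munteanu and Sohler [10] find a near-optimal center by treating each realization of the data as one element of a near-metric 1-median instance. This instance makes sense for any joint distribution, whereas their input points are independent. It is therefore natural to ask whether the cost functions of independent points are simpler than those of arbitrary random sets, and whether either kind is harder to store than that of a deterministic set. We answer both questions in every fixed dimension.

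### 1.1 Related work

The streaming algorithm of [10] uses space $\tilde O(\varepsilon^{-d-2})$ and approximates the optimal center, but not its cost. Krivošija and Munteanu [14] named the underlying 1-median problem *set median* and solved it in high dimensions.

The closest earlier result is due to Huang and Li [12]. They preserve the cost of all centers with $O(\varepsilon^{-d-2})$ weighted sets of $O(\varepsilon^{-d})$ points each. Löffler and Phillips [16] keep $\varepsilon$-kernels of about $\varepsilon^{-2}$ sampled realizations, which takes $\tilde O(\varepsilon^{-(d+3)/2})$ points. Huang, Li, Phillips and Wang [13] preserve the expected *width* with $O(\varepsilon^{-(d-1)/2})$ points. Their argument uses that an average of support functions is a support function, which has no analogue for farthest distances. For the ordinary 1-median, the optimal coreset size is $\tilde\Theta(\varepsilon^{-d/(d+1)})$ [1].

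The exponent $2d/(d+3)$ is known from Matoušek's approximation of zonoids [18] and from sketches for sums of hinge functions [3, 15]. Those objectives are linear in the data, and ours is not.

We borrow several ideas. Halving a point set while preserving local barycenters comes from [18], and replacing a deep part of the input by certain points comes from [13]. We also use multilevel sampling [11], a Clarkson–Shor argument [7], Dudley's simultaneous net for positions and normals [9], adaptive approximation in the manner of Birman and Solomjak [5], and Córdoba's count of tube intersections [8].

### 1.2 Our contribution

The table shows the optimal exponent of $1/\varepsilon$. Its first row is classical, and we prove the other two.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| deterministic points | $0$ | $1/2$ | $1$ | $3/2$ | $(d-1)/2$ |
| independent points | $1/2$ | $4/5$ | $1$ | $3/2$ | $(d-1)/2$ |
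| arbitrary dependence (set median) | $1/2$ | $8/9$ | $6/5$ | $8/5$ | $(d-1)/2$ |

Thus uncertainty is free from dimension three on if the points are independent, and from dimension five on in general. We make no assumption on the number of points, their spread or their probabilities. The results concern size only, and we do not analyze construction times.

## 2 Preliminaries

Constants may depend on $d$, and $\varepsilon$ is sufficiently small. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\varepsilon)$. We put $\gamma=(d-1)/2$ and $x_+=\max\{x,0\}$.

**Definition 1.** *An instance is a random finite set $X\subset\mathbb R^d$ with finitely many realizations. Its cost is*
$$\mathrm{cost}(c)=\mathbf E[m(c,X)],\qquad m(c,R)=\max_{p\in R}\|c-p\|,\qquad m(c,\emptyset)=0.$$
*It is independent if it consists of independent points $X_1,\dots,X_n\in\mathbb R^d\cup\{\perp\}$, where $\perp$ means absent. An atom $a$ of such an instance is an index $i$ together with a location $p_a$ of positive weight $w_a=\mathbf{Pr}[X_i=p_a]$.*

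Let $\nu=\mathbf{Pr}[X\ne\emptyset]$. We call $X$ *normalized* if $\nu>0$, $\mathrm{cost}(0)\le\nu$, and $\mathrm{cost}(c)\ge\nu/100$ for all $c$. An instance of optimal cost zero has at most one location. Every other instance can be normalized by a translation and a scaling. We do not count the $d+2$ numbers that specify this map and $\nu$.

**Definition 2.** *An $\varepsilon$-summary of a normalized instance is a bit string from which a fixed decoder, given $\nu$, recovers $\mathrm{cost}(c)$ within a factor $1\pm\varepsilon$ for every $c$. An $\varepsilon$-coreset is an independent instance that uses only input locations and has the same cost, within a factor $1\pm\varepsilon$, at every $c$.*

To treat near and distant centers alike, for $y=(y_0,y')\in\mathbb R\times\mathbb R^d$ put
$$D_y(p)=\|y'-y_0p\|,\qquad F(y)=\mathbf E\Big[\max_{p\in X}D_y(p)\Big].$$
Then $F(1,c)=\mathrm{cost}(c)$ and $F(ty)=|t|F(y)$. The function $F$ is convex and $(\nu+\mathrm{cost}(0))$-Lipschitz. For a normalized instance,
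$$F(y)\ge\nu\max\{|y_0|/100,\ \|y'\|-|y_0|\}=\Omega(\nu\|y\|).$$
Let $\Gamma$ be the grid in $[-2,2]^{d+1}$ whose spacing is the power of two in $(\varepsilon/2,\varepsilon]$. After rescaling $\varepsilon$, it suffices to approximate $F$ with additive error $\tilde O(\nu\varepsilon)$ at the points of $\Gamma$ on each facet of $[-1,1]^{d+1}$.

Besides standard inequalities, we use four known results.

* **Kernels** [2, 6]. A finite subset of the unit ball of $\mathbb R^k$ has a subset of size $O(1+\eta^{-(k-1)/2})$ whose convex hull is within distance $\eta$ of all its points. We call this an $\eta$-kernel.
* **Coverings** [4]. For $\delta=O(1)$, a compact convex subset $C$ of the unit ball of $\mathbb R^d$ is covered by $O(\delta^{-\gamma})$ centrally symmetric convex bodies, each of which stays within distance $O(\delta)$ of $C$ when doubled about its center. (Apply the covering theorem of [4] to the $\delta$-neighborhood of $C$, centered at its centroid.)
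* **Partial coloring** [17, Theorem 4, and compactness]. Let $v_j\in\mathbb R^k$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le k/16$. Then some $z\in[-1,1]^k$ has $|\langle z,v_j\rangle|\le\lambda_j\|v_j\|$ for all $j$ and at least $k/2$ entries $\pm1$. Negating $z$ if necessary, at least $k/4$ entries are $-1$.
* **Hanson–Wright inequality** [19]. If $P$ is an orthogonal projection of rank $r$ and $\sigma,\sigma'\in\{0,1\}^n$ are independent and uniform, then $\mathbf{Pr}[\|P(\sigma-\sigma')\|^2\le r/4]\le2e^{-\Omega(r)}$.

## 3 The result and intuition for the analysis

For arbitrary instances we store a table of values of $F$ and estimate the interpolation error by sampling. Many realizations are stored coarsely and few are stored finely. This turns out to be optimal, because each of many realizations can carry its own fine structure, and these structures remain distinguishable after averaging.

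Independent points cannot coordinate in this way. The locations that protrude by $\delta$ beyond the bulk of the data have total weight $\tilde O(\delta^{-\gamma})$, since otherwise they would hide one another. For $d\ge3$ this lets us delete atoms and reweight the rest until the deterministic bound is reached. In the plane we resample each distribution separately and record the few places where the result needs correction.

**Theorem 3.** *Fix $d\ge1$ and let*
$$\alpha_d=\max\Big\{\frac{4d}{d+7},\frac{2d}5,\frac{d-1}2\Big\},\qquad\beta_d=\max\Big\{\frac{2d}{d+3},\frac{d-1}2\Big\}.$$
*The optimal worst-case length of an $\varepsilon$-summary is $\tilde\Theta(\varepsilon^{-\alpha_d})$ for arbitrary instances and $\tilde\Theta(\varepsilon^{-\beta_d})$ for independent instances. For $d\ge3$, every independent instance has an $\varepsilon$-coreset with $\tilde O(\varepsilon^{-(d-1)/2})$ atoms.*

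Sections 4 and 5 contain the upper bounds and Section 6 the lower bounds. We combine them in Section 7 and turn to streaming in Section 8.

## 4 The upper bound for arbitrary instances

**Lemma 4.** *Normalized instances have $\varepsilon$-summaries of length $\tilde O(\varepsilon^{-\alpha_d})$.*

*Proof.* Draw a nonempty realization $R$ with probability $\mathbf{Pr}[X=R](1+m(0,R))/Z$, where $Z\in[\nu,2\nu]$ is the normalizing constant. Put $s=1/(1+m(0,R))$ and
$$G(y)=\max_{q\in sR}\|sy'-y_0q\|.$$
Then $F=Z\,\mathbf E[G]$, and $sR$ lies in the unit ball. We store $Z/\nu$ to accuracy $\varepsilon$. It remains to approximate $\mathbf E[G]$ on the set $Y$ of grid points of one facet.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $G_0=0$. For $1\le j\le J$, obtain $G_j$ from $G$ by replacing $sR$ with a $2^{-j}$-kernel and rounding its coordinates and $s$ to multiples of $2^{-j}$. Each $G_j$ is convex and $O(1)$-Lipschitz, is within $O(2^{-j})$ of $G$ on the facet, and takes $\tilde O(2^{j\gamma})$ bits.

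*Interpolation.* Put $h=\varepsilon^{\alpha_d/d}$, so that $h^2\ge\varepsilon$, and let
$$\Phi(y)=\|y\|^2+\sum_{j\le J}\mathbf E[G_j(y)].$$
The set $\{(y,\Phi(y)/J):y\in Y\}$ is bounded and lies in a space of dimension $d+1$. An $h^2$-kernel of it gives a set $V\subseteq Y$ of size $O(h^{-d})$. We store $V$ and the values of $\Phi$ and $\mathbf E[G_J]$ on $V$, to accuracy $\varepsilon$.

Given $y\in Y$, the decoder considers the probability vectors $(\lambda_v)_{v\in V}$ whose barycenter $\bar y$ is within $h^2$ of $y$. By a fixed rule it picks one that minimizes the average stored value of $\Phi$. Write $\Pi u=\sum_v\lambda_vu(v)$. The kernel property gives
$$\Pi\Phi-\Phi(\bar y)=\tilde O(h^2).$$
By Jensen's inequality, every summand of $\Phi$ contributes a nonnegative amount to the left side. The summand $\|y\|^2$ yields $\sum_v\lambda_v\|v-y\|=\tilde O(h)$. The others yield $\mathbf E|\Pi G_j-G_j(\bar y)|=\tilde O(h^2)$. Hence $U_j=G_j(y)-\Pi G_j$ satisfies $|U_j|=\tilde O(h)$ and $\mathbf E|U_j|=\tilde O(h^2)$.

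*Sampling.* Let $W_j=U_j-U_{j-1}$, so that
$$\mathbf E[G_J(y)]=\Pi\,\mathbf E[G_J]+\sum_{j=1}^J\mathbf E[W_j].$$
With $\delta=2^{-j}$ we also have $|W_j|=O(\delta)$. Therefore
$$|W_j|=\tilde O(\min\{\delta,h\}),\qquad\mathbf E|W_j|=\tilde O(\min\{\delta,h^2\}).$$
Both minima are at least $\varepsilon/2$. By Bernstein's inequality and a union bound, some sample of $\tilde O(\varepsilon^{-2}\min\{\delta,h\}\min\{\delta,h^2\})$ pairs $(G_j,G_{j-1})$ estimates $\mathbf E[W_j]$ within $\varepsilon$ for all $y\in Y$. We store it using
$$\tilde O\big(\varepsilon^{-2}\delta^{-\gamma}\min\{\delta,h\}\min\{\delta,h^2\}\big)$$
bits. This expression is piecewise a power of $\delta$. Up to a constant, it is largest at one of $\delta=\varepsilon,h^2,h$, where its values are
$$\varepsilon^{-\gamma},\qquad h^{-d}\cdot h^5/\varepsilon^2,\qquad h^{-d}\cdot h^{(d+7)/2}/\varepsilon^2.$$
The three terms in the definition of $\alpha_d$ ensure that each value is at most $h^{-d}=\varepsilon^{-\alpha_d}$. □

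## 5 Exploiting independence

### 5.1 Classifying the atoms

Let $X$ be independent and normalized. A set of atoms of total weight $x$ is missed with probability at most $e^{-x}$. So if it is hit with probability $q\le1/2$, then $x\le2q$. In particular, the total weight is at most $2\nu$ if $\nu\le1/2$. Also,
$$\sum_{\|p_a\|>r}w_a\le2\,\mathbf{Pr}[m(0,X)>r]\le\frac{2\nu}r\quad(r\ge2),\qquad\sum_{\|p_a\|>2}w_a\|p_a\|\le2\nu,\tag{1}$$
where the second bound follows by integrating the first.

Let $L=C\log(1/\varepsilon)$ for a large constant $C$. For $y\in\Gamma$, let $T(y)$ be the least $r\ge0$ such that the atoms with $D_y(p_a)>r$ weigh at most $L$. Define the *excess*
$$e(p)=\max_{y\in\Gamma}\,(D_y(p)-T(y))_+.$$
By (1), $T=O(1)$ and $T(1,0)\le2$. Thus $\|p\|-2\le e(p)\le O(1+\|p\|)$. If $\nu\le1/2$, then $T\equiv0$ and $e\ge1$.

An atom is *low* if $e(p_a)\le\varepsilon$, and *far* if $\|p_a\|>1/\varepsilon$. Low atoms have $\|p_a\|\le3$ and exist only if $\nu>1/2$. The remaining atoms form $O(\log^2(1/\varepsilon))$ *classes* $(\rho,\delta)$, where $\rho\ge2$ and $\delta$ are the least powers of two with $\|p_a\|\le\rho$ and $e(p_a)\le\delta$. A nonempty class has $\Omega(1)\le\rho/\delta\le O(1/\varepsilon)$. For such a class put
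$$\Lambda=4\nu L/\rho,\qquad K=(\rho/\delta)^\gamma.$$

**Lemma 5.** *For each $y\in\Gamma$, the atoms of a class with $D_y(p_a)>T(y)$ weigh at most $\Lambda$. The whole class weighs $O(\Lambda K)$.*

*Proof.* For $\rho\ge4$ the first claim follows from (1). For $\rho=2$ the weight is at most $L$, and it is at most $2\nu$ if $\nu\le1/2$.

Select each atom of the class independently with probability $w_a/(2\Lambda)$. For an atom $a$, choose $y$ with $D_y(p_a)>T(y)+\delta/2$. With probability at least $w_a/(4\Lambda)$, it is the only selected atom with $D_y>T(y)$. Since $D_y$ is convex and 2-Lipschitz, $p_a$ is then farther than $\delta/4$ from the convex hull of the other selected atoms. It therefore belongs to every $\delta/4$-kernel of the selection. Taking expectations gives $\sum_aw_a/(4\Lambda)=O(K)$. □

Let $X^+$ arise from $X$ by moving the weight of each low atom to $\perp$ and adding all low locations as certain points. Let $U(y)$ be the maximum of $D_y$ on these points, or zero if there are none. By the minimality of $T$,
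$$U(y)<T(y)\ \Longrightarrow\ \text{the non-low atoms with }D_y(p_a)\ge T(y)\text{ weigh more than }L.\tag{2}$$
An index is *heavy* if its non-low atoms weigh more than $1/2$. By Lemma 5, there are $O(\varepsilon^{-\gamma}\log^3(1/\varepsilon))$ heavy indices.

**Lemma 6.** *The following hold on $\Gamma$.*

1. *Passing from $X$ to $X^+$ changes $F$ by $O(\nu\varepsilon)$. So does replacing the certain low points by an $\varepsilon$-kernel, whatever the other weights are.*
2. *Multiply the weights of the far atoms of $X^+$ by factors $1+z_a\in[0,2]$, such that the result is an instance. Then $F(y)$ changes by $|y_0|\sum_az_aw_a\|p_a\|+O(\nu\varepsilon)$.*

*Proof.* In part 1 we may assume $\nu>1/2$. We have $U\le T+\varepsilon$, and the maximum of $D_y$ over $X$ is below $T(y)$ with probability at most $e^{-L}$. So the expected maximum grows by $O(\varepsilon)$. A kernel changes $U$ by at most $2\varepsilon$.

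For part 2, let $G_i$ be the maximum of $D_y$ over all points except $X_i$. For an atom $a$ of $X_i$,
$$\partial F(y)/\partial w_a=\mathbf E[(D_y(p_a)-G_i)_+].$$
This differs from $|y_0|\|p_a\|$ by at most $\|y'\|+\mathbf E[G_i]$. By (1), that is $O(1)$ along the whole segment from the old weights to the new ones. The far atoms weigh at most $2\nu\varepsilon$, which proves the claim. □

### 5.2 Coresets in dimension at least three

In this subsection $\tilde O$ also hides powers of $\log N$. For a set $A$ of atoms, a *part* is either $A$ itself or the set of its atoms with one given index. For a part $I$ and a function $g$, let $v_{g,I}\in\mathbb R^A$ have entries $w_ag(p_a)$ on $I$ and zero elsewhere. Controlling all parts at once will let us handle the nonlinearity of the cost.

**Lemma 7.** *Let $d\ge3$, $\delta=O(1)$, $k\le N$ and $b=k\delta^\gamma\ge1$. Let $A$ consist of $k$ atoms in the unit ball, with weights at most $\tau=O(\Lambda/b)$. Let $\mathcal G$ be a family of $N^{O(1)}$ nonnegative convex $O(1)$-Lipschitz functions on $\mathbb R^d$. Suppose that each is at most $\delta$ on $A$ and is positive on atoms of total weight at most $\Lambda$. Then there is a subspace $W\subseteq\mathbb R^A$ of dimension $O(k/\log N)$ within distance $\tilde O(\Lambda k^{-1/\gamma})$ of every $v_{g,I}$.*

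*Proof.* The target for the squared distance is $\tilde O(\Lambda^2\delta^2b^{-2/\gamma})$. For $d\ge5$ take $W=\{0\}$, since $\|v_{g,I}\|^2\le\tau\delta^2\Lambda$ and $2/\gamma\le1$.

Let $d\in\{3,4\}$. It suffices to find a subspace of dimension $O(k/\log^2N)$ that works for half of the functions and all parts. We can then repeat $O(\log N)$ times on the remaining functions and add the subspaces. We draw $g$ uniformly from $\mathcal G$ and bound the expectation of the largest squared distance over all parts. Markov's inequality then finishes the proof.

*Strata.* Atoms lighter than $\tau/N$ contribute at most $\tau^2\delta^2$, which is within the target. Atoms at which every $g$ vanishes contribute nothing. Split the others into $O(\log^2N)$ strata $S$ on which
$$w/2<w_a\le w,\qquad\theta/2<\mathbf{Pr}[g(p_a)>0]\le\theta.$$
By assumption, $|S|w\theta\le4\Lambda$.

Fix a stratum. Choose subgradients $\nabla g$, with $\nabla g(p)=0$ wherever $g(p)=0$. Put $\Phi=\mathbf E[g]$ and $\nabla\Phi=\mathbf E[\nabla g]$. On $S$ we have $\Phi\le\theta\delta$ and $\|\nabla\Phi\|=O(\theta)$. Let $\Psi$ be the maximum of zero and the tangent planes of $\Phi/\theta$ at the locations of $S$. Then $\Psi$ is convex and $O(1)$-Lipschitz. On $S$ it is at most $\delta$ and has $\nabla\Phi/\theta$ as a subgradient.

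Apply the covering result to the convex hull of $S$, and assign each atom to one body $Q$ that contains it. Let $k_Q$ be the number assigned to $Q$. If $k_Q<b/\log^4N$, put the coordinate vectors of these atoms into $W$. Over all strata this adds dimension $O(k/\log^2N)$.

*Cells.* Fix one of the other bodies $Q$. By John's theorem, we may choose affine coordinates in which $Q$ lies between the concentric balls of radii $1$ and $\sqrt d$. On the doubled body, $\Psi$ and all $g$ take values in $[0,O(\delta)]$. Hence, in the new coordinates, their subgradients on $Q$ have norm $O(\delta)$. The map
$$\chi(p)=p+\nabla\Phi(p)/(\theta\delta)$$
therefore sends the atoms of $Q$ into a cube of side $O(1)$. Subdivide this cube dyadically down to side $\Theta(1/N)$. The atoms mapped into a subcube of side $t$ form a *cell* of side $t$.

Subgradients are monotone, that is, $\langle p-q,\nabla\Phi(p)-\nabla\Phi(q)\rangle\ge0$. So both summands of $\chi$ vary by $O(t)$ on a cell of side $t$.

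For each nonempty cell $C$, fix a location $p_C$ in it and let
$$g_C(p)=g(p)-g(p_C)-\langle\nabla g(p_C),p-p_C\rangle\ge0,\qquad M_C=\max_{a\in C}g_C(p_a)=O(\delta t).$$
At a location $p$ of $C$,
$$\mathbf E[g_C(p)]\le\langle p-p_C,\nabla\Phi(p)-\nabla\Phi(p_C)\rangle=O(\theta\delta t^2).$$
Moreover, $g_C(p)=0$ unless $g(p)>0$ or $g(p_C)>0$. Thus
$$\mathbf{Pr}[g_C(p)>x/2]=O(\theta\min\{1,\delta t^2/x\}).$$
The function $g_C$ is convex and $O(\delta)$-Lipschitz on $Q$. So $M_C>x$ forces $g_C>x/2$ somewhere on a fixed kernel of $C$ of size $O((\delta t/x)^\gamma)$. Since $\gamma\in\{1,3/2\}$, it follows that
$$\mathbf E[M_C^2]\le O(\theta)\int_0^{O(\delta t)}x\Big(\frac{\delta t}x\Big)^\gamma\min\Big\{1,\frac{\delta t^2}x\Big\}\,dx=\tilde O(\theta\delta^2t^{4-\gamma}).\tag{3}$$
In the same way, the maximum $M$ of $g$ on the atoms of $Q$ satisfies $\mathbf{Pr}[M>x]=O(\theta(\delta/x)^\gamma)$. Hence $\mathbf E[M^2]=O(\theta\delta^2)$.

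*Blocks.* For each part, list its atoms in $Q$ in depth-first order of the cells. Cut the list into blocks of $\lceil\log^2N\rceil$ atoms and one shorter remainder. For each block, put into $W$ all vectors $(w_a\ell(p_a))_a$ supported on the block with $\ell$ affine. Every atom is in at most two parts, so the total added dimension is $O(k/\log^2N)$.

Fix a part $I$, and charge each of its blocks to the smallest cell $C$ containing it. Subtracting a vector of $W$ replaces $g$ by $g_C$ on that block. Blocks charged to bottom cells then have entries $O(\tau\delta/N)$ and contribute $O(\tau^2\delta^2)$ altogether. Any other cell is charged fewer than $2^d$ times, because each block charged to it passes from one child to another. The remaining contribution of $Q$ to the squared distance is thus
$$\tilde O(w^2)\Big(M^2+\sum_CM_C^2\Big),$$
and this bound does not depend on $I$.

There are $O(\min\{t^{-d},k_Q\})$ nonempty cells of side $t$. The sum of $\min\{t^{-d},k_Q\}\,t^{4-\gamma}$ over all scales is $O(\log N)$ for $d=3$ and $O(k_Q^{3/8})$ for $d=4$. In both cases it is $\tilde O(k_Q^{2-2/\gamma})\le\tilde O(k_Qb^{1-2/\gamma})$. By (3), the expected contribution of the stratum is
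$$\tilde O(w^2\theta\delta^2|S|\,b^{1-2/\gamma})=\tilde O(\tau\Lambda\delta^2b^{1-2/\gamma})=\tilde O(\Lambda^2\delta^2b^{-2/\gamma}).\qquad\square$$

**Lemma 8.** *Let $d\ge3$ and let $N$ be sufficiently large. An independent instance with $N$ atoms has an $\tilde O(N^{-1/\gamma})$-coreset with $N-\Omega(N/\log^2N)$ atoms.*

*Proof.* An instance with one location needs only one atom. Otherwise normalize, put $\varepsilon=(\log^8N/N)^{1/\gamma}$, and pass to $X^+$. At the end we replace the certain low points by a kernel of size $O(N/\log^8N)$. If half of the atoms are low, this already removes enough atoms.

Otherwise the far atoms, or the atoms of one class, number $\Omega(N/\log^2N)$. We will choose a set $A$ of $k=\Omega(N/\log^2N)$ of them and multiply their weights by $1+z_a$, where $z$ is a partial coloring. This deletes at least $k/4$ atoms. For every heavy index we require $\sum z_aw_a=0$ over its atoms in $A$. These are $O(N/\log^5N)=o(k)$ constraints with $\lambda_j=0$. As weights at most double, the result is an instance.

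In the far case, let $A$ be the set of far atoms and also require $\sum z_aw_a\|p_a\|=0$. By Lemma 6, $F$ changes by $O(\nu\varepsilon)$ on $\Gamma$.

For a class $(\rho,\delta)$, let $A$ be its lighter half. By Lemma 5, its weights are at most $\tau=O(\Lambda K/k)=O(\log^{-5}N)$. Scale by $1/\rho$ and apply Lemma 7 to the functions $(D_y-r)_+$ with $y\in\Gamma$ and $r=T(y)+j\varepsilon$ for $0\le j\le\lceil\delta/\varepsilon\rceil$. We require $z\perp W$. With threshold $\lambda=O(\sqrt{\log N})$, we also include the components of all $v_{g,I}$ orthogonal to $W$, and the vectors $(w_a\mathbf 1[D_y(p_a)\ge T(y)])_{a\in A}$. The partial coloring then satisfies
$$S_I(r):=\sum_{a\in I}z_aw_a(D_y(p_a)-r)_+,\qquad|S_I(r)|=\tilde O(\rho\Lambda k^{-1/\gamma})=\tilde O(\nu\varepsilon).\tag{4}$$
The last bound extends to all $r\ge T(y)$, because $S_I$ is $\Lambda$-Lipschitz there.

Fix $y\in\Gamma$, and write $F(y)=\int_0^\infty(1-P(r))\,dr$, where $P(r)$ is the probability that the maximum of $D_y$ is at most $r$. We consider three ranges of $r$.

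For $r<U(y)$, we have $P(r)=0$ before and after the change.

The range $U(y)\le r<T(y)$ is nonempty only if $\nu>1/2$. Suppose that the atoms in (2) have weight $x$ inside $A$. Their weight changes by at most $\lambda\sqrt{\tau x}\le(x+1)/2$. Hence $P(r)\le e^{-(L-1)/2}$ before and after, and this range contributes $O(\nu\varepsilon)$.

For $r\ge r_0=\max\{U(y),T(y)\}$, consider the weights $w_a(1+sz_a)$ with $s\in[0,1]$. Let $x_i(r)$ be the weight of the atoms of $X_i$ with $D_y>r$. Put $u_i=\partial_sx_i$ and $P_i=\prod_{j\ne i}(1-x_j)$. Independence gives $P=\prod_i(1-x_i)$, so
$$-\partial_sP=\sum_iP_iu_i=P\sum_iu_i+\sum_i(x_iP_i)\,u_i.$$
The tail integrals of $\sum_iu_i$ and of each $u_i$ are the functions $S_I$ in (4). Integration by parts bounds the integral of each term by $\sup|S_I|$ times the sum of the supremum and the total variation of its multiplier. Since $P$, $P_i$ and $x_i$ are monotone in $r$, that sum is at most $2$ for $P$ and at most $3x_i(r_0)$ for $x_iP_i$. As $\sum_ix_i(r_0)\le2L$, this range contributes $\tilde O(\nu\varepsilon)$.

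In all cases $F$ changes by $\tilde O(\nu\varepsilon)$ on $\Gamma$. In particular, the new values at $(1,0)$ and $(0,e_1)$ are $O(\nu)$, so the new function is $O(\nu)$-Lipschitz. The relative error is therefore $\tilde O(\varepsilon)$ everywhere. □

**Corollary 9.** *For $d\ge3$, independent instances have $\varepsilon$-coresets with $\tilde O(\varepsilon^{-\gamma})$ atoms and $\varepsilon$-summaries of length $\tilde O(\varepsilon^{-\gamma})$.*

*Proof.* Apply Lemma 8 until at most $N_0$ atoms remain. Only $O(j^2)$ steps start with between $2^j$ and $2^{j+1}$ atoms, so the errors sum to $\tilde O(N_0^{-1/\gamma})$. A suitable $N_0=\tilde O(\varepsilon^{-\gamma})$ gives the coreset.

For the summary, first delete the far atoms of $X^+$ and store their sum $\sum w_a\|p_a\|/\nu$ to accuracy $\varepsilon$. By Lemma 6, the decoder can compensate for the deletion. A coreset of the rest has coordinates $O(1/\varepsilon)$ and weights $O(\nu)$. It suffices to round its coordinates and the ratios $w_a/\nu$ down to $O(\log(1/\varepsilon))$ bits. □

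### 5.3 The plane

**Lemma 10.** *For $d=2$, independent instances have $\varepsilon$-summaries of length $\tilde O(\varepsilon^{-4/5})$.*

*Proof.* Put $N=\varepsilon^{-4/5}$. Pass to $X^+$ and delete the far atoms as in Corollary 9.

*Resampling.* For a class $(\rho,\delta)$ let $\omega=\max\{\sqrt\delta,\delta\}$ and $\tau=\nu/(N\omega)$. Treat each pair of an index and a class independently, and let $x$ be its weight.

* If $x\ge\tau$ or the index is heavy, draw $\lceil x/\tau\rceil$ of its atoms independently, in proportion to their weights, and share the weight $x$ equally among the draws.
* Otherwise, with probability $x/\tau$, draw one atom in the same way and give it weight $\tau$.

The new weights $w'_a$ are unbiased, and $\mathbf{Var}[\sum w'_a\xi_a]\le\tau\sum w_a\xi_a^2$ for all real $\xi_a$. The values $\tau$ of all classes sum to $\tilde O(\varepsilon^{3/10})\le1/2$, so the result is an instance. Since $\Lambda K/\tau=O(LN)$ and there are $\tilde O(\varepsilon^{-1/2})$ heavy indices, the expected number of draws is $\tilde O(N)$. We store them, rounded as before, together with a kernel of the low points.

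Let $\mathbf E_i$ and $\mathbf{Pr}_i$ refer to the instance in which $X_1,\dots,X_i$ have been resampled, and let $F_i$ be its function $F$. By independence, $\mathbf E_i[\xi]$ is a martingale in $i$ for every function $\xi$ of $(X_1,\dots,X_n)$. The decoder knows $F_n$ within $O(\nu\varepsilon)$, so it remains to encode $F_0-F_n$ on a facet.

*Corrections.* Start with the four corners of the facet and repeatedly halve the grid spacing $\ell$, inserting first horizontal and then vertical midpoints. A new point $y$ has two earlier neighbors $y\pm\ell u$, where $u$ is a coordinate direction. Write
$$\Delta_rf=f(y+ru)-2f(y)+f(y-ru).$$
We store the corner values of $F_0-F_n$. We also store the position and value of each $\Delta_\ell(F_0-F_n)$ that exceeds $\nu\varepsilon$ in absolute value. Values are stored to accuracy $\nu\varepsilon$, so each entry takes $O(\log(1/\varepsilon))$ bits. The decoder treats all other differences as zero, and each refinement adds $O(\nu\varepsilon)$ to its error.

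There are only $O(N)$ points with $\ell>N^{-1/2}$. It remains to show that each level $\ell\le N^{-1/2}$ has $\tilde O(N)$ entries in expectation.

*A convex majorant.* Consider the list $U(y),D_y(X_1),\dots,D_y(X_n)$, with $D_y(\perp)=0$. Let $G$ be its maximum, and let $G_i$ be its maximum without $X_i$. Let $H$ be $G$ plus the sum of the two largest entries. Then $H-G$ is convex in $y$. So is $H-G_i$, because it is the sum of the two largest entries after $D_y(X_i)$ is duplicated. Put $\Phi_i=\mathbf E_i[H]$.

The function $\Phi_0$ is convex and $O(\nu)$-Lipschitz. For dyadic $r\in[\ell,1]$, the sum of $\Delta_r\Phi_0$ along a grid line telescopes to $O(r/\ell)$ terms of size $O(\nu r)$. Summing over the points of the level gives
$$\sum_y\Delta_r\Phi_0=O(\nu r^2/\ell^2).\tag{5}$$

For an atom $a$ of $X_i$, let $\psi_a(y)=\mathbf E_{i-1}[(D_y(p_a)-G_i)_+]$. Then $F_i-F_{i-1}=\sum_a(w'_a-w_a)\psi_a$, and
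$$\psi_a+\Phi_{i-1}=\mathbf E_{i-1}\big[\max\{D_y(p_a),G_i\}+H-G_i\big]$$
is convex. At any one point, $G-G_i$ is nonzero for at most one $i$. Also $|\Delta_\ell(G-G_i)|\le\Delta_\ell H$. By Jensen's inequality,
$$\mathbf E\Big[\sum_aw_a|\Delta_\ell\psi_a|\Big]\le\mathbf E_0\Big[\sum_i|\Delta_\ell(G-G_i)|\Big]\le3\Delta_\ell\Phi_0.\tag{6}$$

*Stopping.* For $x\in\Gamma$, let $B_x$ be the event that $G_i(x)<T(x)$ for some $i$. It requires that $U(x)<T(x)$ and that at most one point has $D_x\ge T(x)$. The deleted far atoms weigh less than one, so (2) and a Chernoff bound give $\mathbf{Pr}_0[B_x]\le\varepsilon^{10}$.

Fix $y$ and put $\lambda=1/(N\ell^2)\ge1$. Stop at the first $i\ge0$ at which $\mathbf{Pr}_i[B_x]>\varepsilon$ for some $x\in\Gamma$, or $\Delta_r\Phi_i>\lambda r^2$ for some dyadic $r\in[\ell,1]$. By the maximal inequality for nonnegative martingales, we stop with probability at most
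$$O(\varepsilon^6)+\sum_r\frac{\Delta_r\Phi_0}{\lambda r^2}.$$
By (5), these probabilities sum over the level to $\tilde O(N)$.

Before stopping, $0\le\psi_a\le e(p_a)+O(\varepsilon)=O(\delta)$ on $\Gamma$. Every convex $f$ satisfies $0\le\Delta_\ell f\le(\ell/r)\Delta_rf$. Applying this to $\Phi_{i-1}$ and $\psi_a+\Phi_{i-1}$ gives
$$|\Delta_\ell\psi_a|=O\big((\ell/r)(\delta+\lambda r^2)\big).$$
If $\sqrt{\delta/\lambda}\in[\ell,1]$, take $r$ within a factor two of this value. If it is larger, take $r=1$. If it is smaller, use $|\Delta_\ell\psi_a|=O(\delta)$. In every case $|\Delta_\ell\psi_a|=O(\ell\sqrt\lambda\,\omega)$, and hence
$$\tau|\Delta_\ell\psi_a|=O(\nu N^{-3/2}).$$
Together with (6), this bounds the variance of the stopped martingale $\Delta_\ell(F_i-F_0)$ by $O(\nu N^{-3/2}\Delta_\ell\Phi_0)$. By Chebyshev's inequality and (5), the expected number of points at which its final absolute value exceeds $\nu\varepsilon$ is $O(N^{-3/2}\varepsilon^{-2})=O(N)$.

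The expected total length is thus $\tilde O(N)$, and some outcome attains this bound. □

## 6 The lower bounds

All instances below are never empty, lie in the ball of radius 50, and have cost at least $1/2$ everywhere. Scaling by $1/50$ normalizes them. Inner products are taken in $L^2(\mathcal B)$ for a fixed ball $\mathcal B$.

**Lemma 11.** *Let $X_\sigma$, $\sigma\in\{0,1\}^n$, be such instances. Suppose that their costs, or a fixed second difference of their costs with step at most one, equal $v_0+\sum_{k=1}^n\sigma_kv_k+O(\varepsilon)$ on $\mathcal B$, where*
$$\|v_k\|^2\ge a\quad(k\ge1),\qquad\sum_{k,l\ge1}\langle v_k,v_l\rangle^2\le Bna^2.$$
*If $\varepsilon^2\le c\,na/B$ for a sufficiently small constant $c$, then $\varepsilon$-summaries need $\Omega(n/B)-O(1)$ bits.*

*Proof.* Let $r$ be the number of eigenvalues of the Gram matrix that are at least $a/2$, and let $P$ project onto their eigenspaces. These eigenvalues sum to at least $na/2$, so $r\ge n/(4B)$ by the Cauchy–Schwarz inequality. If $\sigma$ and $\sigma'$ have the same summary, then
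$$\frac a2\|P(\sigma-\sigma')\|^2\le\Big\|\sum_k(\sigma_k-\sigma'_k)v_k\Big\|^2=O(\varepsilon^2)\le\frac{ar}8.$$
For a random pair this has probability at most $2e^{-\Omega(r)}$. Summaries of length at most $b$ coincide with probability at least $2^{-b-1}$. □

The first construction hides information in thin cones.

**Lemma 12.** *For $d\ge2$, arbitrary instances need $\tilde\Omega(\varepsilon^{-2d/5})$ bits.*

*Proof.* Let $\mathcal B$ be the unit ball, let $1/h$ be a large integer, and put $z_j=10e_1+jhe_2$ for $1\le j\le1/h$. Realization $j$ has probability $h$ and contains an $\varepsilon$-net of the unit sphere about $z_j$. It may also contain optional points $q=z_j-(1+h^2)u$ with $\|u\|=1$.

For $c\in\mathcal B$, let $\vartheta$ be the angle between $c-z_j$ and $u$. By the law of cosines,
$$\varphi_{j,u}(c):=(\|c-q\|-\|c-z_j\|-1)_+=(h^2-\Theta(\vartheta^2))_+.$$
So $\varphi_{j,u}$ is supported on a cone of angle $\Theta(h)$. For each $j$, choose $\Theta(h^{1-d})$ directions whose cones are disjoint and whose axes meet $\frac12\mathcal B$. Let $\sigma$ select among the resulting $n=\Theta(h^{-d})$ optional points. The cost then has the form in Lemma 11, with $v_{j,u}=h\varphi_{j,u}$ and $a=\Theta(h^{d+5})$.

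Suppose that cones with apexes $z_j\ne z_{j'}$ meet at $c\in\mathcal B$. Inside $\mathcal B$ they stay within $O(h)$ of the lines from their apexes through $c$. These lines form an angle $\Theta(|j-j'|h)$, so the intersection has volume $O(h^{d-1}/|j-j'|)$. For a fixed cone and fixed $j'$, the intersection volumes sum to $O(h^{d-1})$ by disjointness. Therefore
$$\sum_{u'}\langle v_{j,u},v_{j',u'}\rangle^2=O(a^2/|j-j'|),$$
and $B=O(\log(1/h))$. Since $na=\Theta(h^5)$, Lemma 11 applies with $h=\tilde\Theta(\varepsilon^{2/5})$. □

In the plane it is better to hide information in the creases of $m(\cdot,R)$.

**Lemma 13.** *For $d=2$, independent instances need $\tilde\Omega(\varepsilon^{-4/5})$ bits, and arbitrary instances need $\tilde\Omega(\varepsilon^{-8/9})$ bits.*

*Proof.* Let $\mathcal B$ be the disk of radius $5/2$ about the origin, and put $q^*=(3,0)$. Let $\Delta$ be the second difference with step $h$ in direction $e_1$. A *random motion* is a rotation by a uniform angle in $[-\frac1{10},\frac1{10}]$, followed by a translation that is uniform in the unit disk.

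If $R$ has diameter at least one, then
$$0\le\Delta m(c,R)\le O(h^2)+O(h)\sum_{p\ne p'\in R}\|p-p'\|\,\mathbf 1[c\text{ is within }h\text{ of the bisector of }p,p'].\tag{7}$$
Indeed, a farthest point $p$ from $c$ contributes $O(h^2)$. If $p'$ is farther than $p$ from $c\pm he_1$, their bisector meets this step. Along the step, the difference of the two distances has gradient $O(\|p-p'\|)$.

*The independent instances.* Let $n=\lceil h^{-2}\rceil$ and $s=1$. Apply $n$ independent random motions to the vertical axis, and let $q_k$ be the mirror image of $q^*$ in the $k$-th line. The instance has two points. The first is always $q^*$. The second is $-q^*$ with probability $1/2$, is $q_k$ with probability $\sigma_k/(2n)$, and is absent otherwise. Bit $k$ adds $\varphi/(2n)$ to the cost, where
$$\varphi=\psi_+,\qquad\psi(c)=\|c-q_k\|-\|c-q^*\|.$$

*The dependent instances.* Let $h=\kappa s^2$ for a small constant $\kappa$. Put $q_l=-(\cos ls,\sin ls)$ for $|l|\le2\lfloor1/(20s)\rfloor$. A template contains $q^*$ and all $q_l$ with even $l$. The points with odd $l$ are optional.

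The point $q_l$ is farther than both $q_{l\pm1}$ exactly in the wedge of polar angles $(ls-s/2,\,ls+s/2)$. Including it adds
$$\varphi=m(\cdot,\{q^*,q_{l-1},q_l,q_{l+1}\})-m(\cdot,\{q^*,q_{l-1},q_{l+1}\})$$
to the farthest distance. This function is supported on the part of the wedge where $\psi(c)=\|c-q_l\|-\|c-q^*\|\ge0$. That part has distance at least one from the origin. So the supports for different odd $l$ are $\Omega(s)$ apart, and the contributions add.

Take $M=\lceil s/h^2\rceil$ equally likely realizations. Each is a copy of the template under an independent random motion, with its own optional points. There are $n=\Theta(h^{-2})$ bits, and each adds a moved copy of some $\varphi/M$ to the cost.

In both constructions we apply Lemma 11 with $v_k=\Delta\varphi/\Theta(ns)$.

*Norms.* Near the line $\psi=0$ in $\mathcal B$, the derivative of $\psi$ in direction $e_1$ is at least a constant $c_0>0$. Consider a point with $|\psi|\le c_0h/4$ such that $\varphi=\psi_+$ at the three points of its second difference. There $\Delta\varphi\ge c_0h/4$.

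These points have area $\Omega(hs)$. In the first construction this is immediate. In the second, the line $\psi=0$ crosses the wedge at distance about one from its apex. In the middle half of the wedge, $q_l$ is there farther than $q_{l\pm1}$ by $\Omega(s^2)$. This exceeds $3h$ if $\kappa$ is small, so $\varphi=\psi_+$ as required. Hence $\|\Delta\varphi\|^2=\Omega(h^3s)$.

By (7), on $\mathcal B$ we have
$$|\Delta\varphi|\le O(h^2)+\sum_Qt_Q\mathbf 1_Q$$
for $O(1)$ rectangles $Q$ of width $O(h)$ that follow the random motion. Bisectors involving $q^*$ give rectangles of length $O(s)$ with $t_Q=O(h)$. Bisectors of two nearby points $q_l$ give length $O(1)$ with $t_Q=O(hs)$. In the first construction we also use that $\|c-q^*\|$ is smooth on $\mathcal B$.

In all cases $t_Q^2|Q|=O(h^3s)$ and $t_Q|Q|=O(h^2s)$. The support of $\Delta\varphi$ in $\mathcal B$ has area $O(s)$. Consequently $\|\Delta\varphi\|^2=\Theta(h^3s)$ and $\|\Delta\varphi\|_{L^1}=O(h^2s)$.

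*Inner products.* Different functions from one template are orthogonal. For independently moved functions, the preceding bounds give
$$|\langle\Delta\varphi,\Delta\varphi'\rangle|\le O(h^4s)+\sum_{Q,Q'}t_Qt_{Q'}|Q\cap Q'|.$$
If $Q$ and $Q'$ form an angle $\vartheta$, then $|Q\cap Q'|=O(\min\{h,h^2/|\sin\vartheta|\})$. The mean of $|Q\cap Q'|$ over the translations is $O(|Q||Q'|)$. Since $\vartheta$ has bounded density,
$$\mathbf E|Q\cap Q'|^2=O\big(h^2\log(1/h)\,|Q||Q'|\big).$$
Thus $\mathbf E\langle\Delta\varphi,\Delta\varphi'\rangle^2=O(h^2\log(1/h))\,(h^3s)^2$. As $n=\Theta(h^{-2})$, some choice of the motions has $B=O(\log(1/h))$.

Finally, $na=\Theta(h^5/s)$. This is $\Theta(h^5)$ in the first construction and $\Theta(h^{9/2})$ in the second. Lemma 11 applies with $h=\tilde\Theta(\varepsilon^{2/5})$ and $h=\tilde\Theta(\varepsilon^{4/9})$, respectively. □

## 7 Proof of Theorem 3

Lemma 4 gives the upper bound for arbitrary instances, and for independent instances on the line. Lemma 10 and Corollary 9 give the remaining upper bounds and the coresets.

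We need two more lower bounds, both standard. For $d\ge2$, take $\Theta(\varepsilon^{-\gamma})$ unit vectors, including $\pm e_1$, at mutual distance at least $C\sqrt\varepsilon$. Consider the deterministic subsets that contain $\pm e_1$. The cost at $-q$ is $2$ if $q$ is present and at most $\sqrt{4-C^2\varepsilon}$ otherwise. For large $C$ a summary determines the subset, so it needs $\Omega(\varepsilon^{-\gamma})$ bits.

For $d=1$, take a single point that equals $1$ with probability $1/4$, equals $k/(n+1)$ with probability $\sigma_k/(2n)$ for $1\le k\le n$, and equals $-1$ otherwise. The second difference of the cost at $k/(n+1)$, with step $1/(n+1)$, is $\sigma_k/(n(n+1))$. So a summary determines $\sigma$ for some $n=\Theta(\varepsilon^{-1/2})$.

Both families are independent. Together with Lemma 13, they give the exponent $\beta_d$ in every dimension. They also give $\alpha_d$ for $d=1$ and $d\ge5$. Lemma 13 gives $\alpha_2$, and Lemma 12 gives $\alpha_3$ and $\alpha_4$. □

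## 8 Consequences for the streaming setting

The lower bounds persist if each query only has to be answered with constant probability.

**Corollary 14.** *Suppose that a randomized streaming algorithm can estimate the cost of any given center from its final memory state, within a factor $1\pm\varepsilon$ and with probability at least $2/3$. Then it uses $\tilde\Omega(\varepsilon^{-\beta_d})$ bits on streams of independent distributions, and $\tilde\Omega(\varepsilon^{-\alpha_d})$ bits on streams of weighted realizations.*

*Proof.* By Section 2, the costs at a fixed set of $\varepsilon^{-O(1)}$ centers determine all costs within $1\pm O(\varepsilon)$. Take $O(\log(1/\varepsilon))$ independent final states. By Hoeffding's inequality, for some choice of them, a uniformly chosen one answers each of these centers correctly with probability above $1/2$. The decoder returns the median of this distribution of answers. The states thus form an $O(\varepsilon)$-summary, and Theorem 3 applies. □

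## 9 Conclusion

We have determined the space needed to store the probabilistic smallest enclosing ball objective in every fixed dimension, up to logarithmic factors. Passing to the general 1-median problem on realizations raises this space by a polynomial factor in dimensions two, three and four, and in no others. Our planar summary for independent points is not a coreset, and we leave open whether coresets with $\tilde O(\varepsilon^{-4/5})$ atoms exist there. We also leave open whether the upper bounds can be attained in one pass.
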